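# Bilevel Split Quasimonotone Variational Inequalities Beyond Minty Solutions: Strong Convergence and an Exact σ-Compactness Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilevel split variational inequality problem with a Lipschitz, strongly monotone upper level, a sequentially weakly continuous quasimonotone lower-level operator $A$, and a demimetric fixed point constraint that is demiclosed at zero. We assume that a solution exists, but not that $A$ has a Minty point. For Lipschitz $A$ on a separable Hilbert space, we prove that one method using values of $A$ can solve all such problems with solution in a given set $\Sigma$ if and only if $\Sigma$ is contained in a countable union of compact sets. Sufficiency comes from a deterministic, strongly convergent inertial method. This method allows Hölder continuous $A$ and also reaches every solution that is a local Minty point. Necessity holds even for randomized methods that need only converge weakly with a fixed positive probability. For uniformly continuous $A$, the criterion becomes countability of $\Sigma$.

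**Key Words and Phrases:** bilevel variational inequality, quasimonotone operator, Minty solution, demimetric mapping, strong convergence.

**2010 Mathematics Subject Classifications:** 47H09, 47J20, 47J25, 65K15

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ be nonempty, closed and convex, and let $A:H_1\to H_1$. We write $VI(C,A)$ for the set of $z\in C$ with

$$\langle Az,y-z\rangle\ge0\quad\text{for all }y\in C.\tag{1}$$

A point $z\in C$ is a *Minty point* if

$$\langle Ay,y-z\rangle\ge0\quad\text{for all }y\in C.\tag{2}$$

Convergence proofs for Korpelevich's extragradient method [8] and He's projection and contraction method [7] rest on (2). Conditions (1) and (2) are equivalent for continuous pseudomonotone operators. For a quasimonotone operator, $VI(C,A)$ may also contain zeros of $A$ that are not Minty points, and it need not be convex.

Ye and He [16] treated continuous operators in finite dimensions when a Minty point exists. Liu and Yang [9] proved weak convergence for Lipschitz, sequentially weakly continuous quasimonotone operators with a Minty point and finitely many non-Minty zeros. Wang, Liu and Yang [14] relaxed finiteness to a separation condition and obtained strong convergence under an additional growth condition. They too require a Minty point.

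Now let $B:H_1\to H_2$ be bounded and linear, let $S:H_2\to H_2$ have fixed point set $F(S)$, and let $G:H_1\to H_1$ be strongly monotone. The bilevel split variational inequality problem is to

$$\text{find }z\in\Gamma\text{ such that }\langle Gz,p-z\rangle\ge0\quad\text{for all }p\in\Gamma,\tag{3}$$

where $\Gamma=\{x\in VI(C,A):Bx\in F(S)\}$. Versions with a pseudomonotone lower level were solved by Anh, Anh and Muu [2], Ugwunnadi et al. [13], and Ceng et al. [4].

Maluleka, Ugwunnadi, Aphane and Abass [10, Theorem 1] state strong convergence of an inertial method under the following hypotheses on the data:

- $A$ is quasimonotone, Lipschitz and sequentially weakly continuous;
- $B\ne0$, $S$ is demimetric, and $I-S$ is demiclosed at zero;
- $G$ is Lipschitz and strongly monotone, and (3) has a solution.

We call such a problem *standard*. Inequality (21) of [10] uses (2) at every point of $\Gamma$, which these hypotheses do not imply. Example 1 below shows that the theorem can fail without this extra assumption.

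**Question.** When the solution of (3) need not be a Minty point, what must be known about its location for an iterative method to find it?

We answer this question completely in separable spaces. Theorem 1 gives strong convergence in three cases. The first contains the conclusion of [10] under its tacit assumption, with weaker continuity requirements on $A$ and $G$. The other two need no Minty point. Theorem 2 shows that the standard problems with solution in $\Sigma$ admit a convergent method exactly when $\Sigma$ lies in a σ-compact set, that is, a countable union of compact sets. Theorem 3 gives the criterion for uniformly continuous $A$. To our knowledge, neither criterion was previously known.

Our local step combines inertia [1], projection and contraction [7], and hybrid steepest descent [15], as in [10]. Selecting among points of small residual follows the residual method [6], multiple starts are common in global optimization, and compact a priori sets go back to Tikhonov [12]. The lower bound is related in spirit to the indistinguishability arguments of Gold [5] and of Stephens and Baritompa [11].

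## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, $t_+=\max\{t,0\}$ and $f\wedge h=\min\{f,h\}$. An operator $T$ on a Hilbert space is

(a) *$\beta$-strongly monotone*, with $\beta>0$, if $\langle Tx-Ty,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$;

(b) *quasimonotone* if $\langle Tx,y-x\rangle>0$ implies $\langle Ty,y-x\rangle\ge0$;

(c) *demimetric* if $F(T)\neq\emptyset$ and, for some $\kappa>0$,
$$\langle x-q,x-Tx\rangle\ge\kappa\|x-Tx\|^2\quad\text{for all }x\text{ and all }q\in F(T);$$

(d) *demiclosed at zero* if $x_n\rightharpoonup x$ and $Tx_n\to0$ imply $Tx=0$.

A point $z\in C$ is a *local Minty point of radius* $\rho\in(0,\infty]$ if the inequality in (2) holds for all $y\in C$ with $\|y-z\|<\rho$.

**Lemma 1.** *The metric projection $P_C$ is nonexpansive. For $x,a\in H_1$, $y\in C$ and $0<\lambda\le1$:*

*(i) $\langle x-P_Cx,y-P_Cx\rangle\le0$;*

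*(ii) $\|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2$;*

*(iii) $\|x-P_C(x-a)\|\le\lambda^{-1}\|x-P_C(x-\lambda a)\|$.*

*Proof.* These facts are classical, and we recall only (iii). Put $p=x-P_C(x-a)$ and $q=x-P_C(x-\lambda a)$. Two applications of (i) give $\langle p-q/\lambda,p-q\rangle\le0$. Hence $(\|p\|-\|q\|)(\|p\|-\|q\|/\lambda)\le0$. ◄

The argument for the next lemma is that of Liu and Yang [9].

**Lemma 2.** *Let $A:H_1\to H_1$ be quasimonotone, uniformly continuous on bounded sets, and sequentially weakly continuous on $C$. Then*

$$x_n\rightharpoonup x,\quad x_n-P_C(x_n-Ax_n)\to0\quad\Longrightarrow\quad x\in VI(C,A).\tag{4}$$

*Moreover, every $x\in VI(C,A)$ with $Ax\ne0$ is a Minty point.*

*Proof.* Put $w_n=P_C(x_n-Ax_n)$. Then $w_n\rightharpoonup x\in C$ and $Ax_n-Aw_n\to0$. Lemma 1(i) gives $\liminf\langle Aw_n,y-w_n\rangle\ge0$ for every $y\in C$.

If $\liminf\|Aw_n\|=0$, then $Ax=0$, so $x\in VI(C,A)$. Otherwise, fix $y\in C$ and put, for large $n$,

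$$y_n=y+\bigl(\langle Aw_n,w_n-y\rangle_++n^{-1}\bigr)\frac{Aw_n}{\|Aw_n\|^2}.$$

Then $y_n\to y$ and $\langle Aw_n,y_n-w_n\rangle>0$. Thus $\langle Ay_n,y_n-w_n\rangle\ge0$, and in the limit $\langle Ay,y-x\rangle\ge0$. So $x$ is a Minty point. Replacing $y$ by $x+t(y-x)$, dividing by $t$ and letting $t\downarrow0$ gives $x\in VI(C,A)$. The last assertion follows by taking $x_n=x$. ◄

**Lemma 3.** *Let $G$ be continuous and $\beta$-strongly monotone, let $z\in H_1$, and put $g(x)=Gx/\max\{1,\|Gx\|\}$.*

*(i) There are $a,R_0>0$ such that $\langle g(x),x-z\rangle\ge a$ whenever $\|x-z\|\ge R_0$.*

*(ii) For each $R>0$ there is $c>0$ such that, whenever $\|x-z\|\le R$,*
$$\langle g(x),x-z\rangle\ge c\|x-z\|^2-\langle Gz,z-x\rangle_+.$$

*Proof.* Choose $a,M>0$ with $\|G(z+h)\|\le M$ for $\|h\|\le2a$. For such $h$,

$$\langle Gx,x-z-h\rangle\ge\beta\|x-z-h\|^2-M\|x-z-h\|\ge-\frac{M^2}{4\beta}.$$

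Optimizing over $h$ gives $\langle Gx,x-z\rangle\ge2a\|Gx\|-M^2/(4\beta)$. Hence there is $N\ge1$ such that $\langle g(x),x-z\rangle\ge a$ whenever $\|Gx\|\ge N$.

If $\|Gx\|<N$, then $g(x)=\omega Gx$ with $1/N\le\omega\le1$, so

$$\langle g(x),x-z\rangle\ge\frac\beta N\|x-z\|^2-\langle Gz,z-x\rangle_+.$$

Both assertions follow, with $c=\min\{\beta/N,a/R^2\}$. ◄

## 3. Main Results

**Assumption 1.**

(C1) *$A$ is Hölder continuous on each bounded subset of $H_1$, with some exponent in $(0,1]$.*

(C2) *$A$ satisfies (4).*

(C3) *$B$ is bounded and linear, $S$ is demimetric with constant $\kappa$, and $I-S$ is demiclosed at zero.*

(C4) *$G$ is continuous and $\beta$-strongly monotone.*

(C5) *Problem (3) has a solution $z$.*

The solution is unique by (C4). By Lemma 2, every standard problem satisfies Assumption 1. In finite dimensions, (C2) follows from (C1) without any monotonicity of $A$.

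Define the residuals

$$r_A(x)=\|x-P_C(x-Ax)\|,\qquad r(x)=r_A(x)+\|(I-S)Bx\|.$$

Nonexpansiveness of $P_C$ and (C3) give

$$|r_A(x)-r_A(y)|\le2\|x-y\|+\|Ax-Ay\|,\qquad\|(I-S)Bx\|\le\frac{\|B\|}{\kappa}\|x-z\|.\tag{5}$$

By (C2) and (C3), if $r(q_n)\to0$ then all weak cluster points of $\{q_n\}$ lie in $\Gamma$. Therefore

$$\{q_n\}\text{ bounded},\quad r(q_n)\to0\quad\Longrightarrow\quad\liminf_{n\to\infty}\langle Gz,q_n-z\rangle\ge0.\tag{6}$$

**Algorithm 1.**

**Initialization.** Choose points $\xi_1,\xi_2,\ldots\in H_1$ and positive tolerances $\varepsilon_n\to0$ with $n^s\varepsilon_n\to\infty$ for every $s>0$. Put $\lambda_n=n^{-1/4}$ and $\Xi_n=\{\xi_1,\dots,\xi_n\}$, and let $g$ be as in Lemma 3.

**Iterative Steps.** For $n=1,2,\ldots$, proceed as follows.

**Step 1.** Start trajectory number $n$ by setting $x^n_{n-1}=x^n_n=\xi_n$.

**Step 2.** Advance each trajectory $k\le n$ by one step. Omitting the superscript $k$, choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le n^{-2}$ and compute

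$$\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
t_n=(I-S)By_n,\quad u_n=y_n-\lambda_nB^*t_n,\\
w_n=P_C(u_n-\lambda_nAu_n),\\
d_n=u_n-w_n-\lambda_n(Au_n-Aw_n),\\
v_n=u_n-\eta_nd_n,\\
x_{n+1}=v_n-n^{-1}g(v_n).
\end{cases}$$

Here $\eta_n=\langle u_n-w_n,d_n\rangle_+/\|d_n\|^2$, with $\eta_n=0$ if $d_n=0$.

**Step 3.** Form the finite set
$$\Gamma_n=\{y_i^k:1\le k\le i\le n,\ r(y_i^k)\le\varepsilon_n\}.$$
If it is empty, output $z_n=\xi_1$. Otherwise output

$$z_n\in\operatorname*{argmin}_{x\in\Gamma_n}\ \max_{y\in\Gamma_n}\psi(x,y),\qquad\psi(x,y)=\langle Gx+Gy,x-y\rangle.$$

Note that $y_k^k=\xi_k$. Iteration $n$ uses $O(n)$ new operator evaluations. It needs no line search and no constant of $A$, $B$, $S$ or $G$. For any trajectory, put

$$\Delta_n=\kappa\lambda_n\|t_n\|^2+\|u_n-v_n\|^2.$$

**Lemma 4.** *Let Assumption 1 hold, let $z$ be a local Minty point of radius $\rho$, and let $0<R<\rho$. There are $n_0$, $M>0$ and $\gamma\in(0,1]$, common to all trajectories, such that $n\ge n_0$ and $\|y_n-z\|\le R$ imply*

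$$\|v_n-z\|^2\le\|y_n-z\|^2-\Delta_n,\qquad\|v_n-y_n\|\le2\sqrt{\Delta_n},\tag{7}$$

$$r(y_n)\le M\bigl(n^{1/4}\sqrt{\Delta_n}+n^{-\gamma/4}\bigr).\tag{8}$$

*If $\rho=\infty$, then (7) holds for all large $n$ without any restriction on $y_n$.*

*Proof.* Take $n$ so large that $\lambda_n\|B\|^2\le\kappa$. Then $\|u_n-y_n\|^2\le\kappa\lambda_n\|t_n\|^2$, which gives the second part of (7). By (C3),

$$\begin{aligned}\|u_n-z\|^2&=\|y_n-z\|^2-2\lambda_n\langle t_n,By_n-Bz\rangle+\|u_n-y_n\|^2\\&\le\|y_n-z\|^2-\kappa\lambda_n\|t_n\|^2.\end{aligned}$$

Let $L,\gamma$ be a Hölder constant and exponent for $A$ on the ball of radius $R+1$ about $z$. Since $z=P_C(z-\lambda_nAz)$, for large $n$ we have

$$\|w_n-z\|\le R+\lambda_nLR^\gamma<\min\{\rho,R+1\}.$$

Thus $\langle Aw_n,z-w_n\rangle\le0$. When $\rho=\infty$, this holds wherever $w_n$ lies. By Lemma 1(i),

$$\langle d_n,z-w_n\rangle=\langle u_n-\lambda_nAu_n-w_n,z-w_n\rangle+\lambda_n\langle Aw_n,z-w_n\rangle\le0.$$

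The point $v_n$ is the projection of $u_n$ onto $\{x:\langle d_n,x-w_n\rangle\le0\}$. This set contains $z$, so Lemma 1(ii) completes the proof of (7).

For (8), suppose first that $2\lambda_n\|Au_n-Aw_n\|\le\|u_n-w_n\|$. Then

$$\langle u_n-w_n,d_n\rangle\ge\tfrac12\|u_n-w_n\|^2,\qquad\|d_n\|\le\tfrac32\|u_n-w_n\|,$$

so $\|u_n-w_n\|\le3\|u_n-v_n\|$.

In the opposite case, boundedness of $A$ on the ball gives $\|u_n-w_n\|=O(\lambda_n)$. Consequently

$$\lambda_n^{-1}\|u_n-w_n\|\le2L\|u_n-w_n\|^\gamma=O(\lambda_n^\gamma).$$

In both cases Lemma 1(iii) gives $r_A(u_n)\le3\lambda_n^{-1}\sqrt{\Delta_n}+O(\lambda_n^\gamma)$. By (5), $\|u_n-y_n\|=O(\lambda_n)$, and hence $r_A(y_n)\le r_A(u_n)+O(\lambda_n^\gamma)$. Finally, $\|t_n\|\le\lambda_n^{-1}\sqrt{\Delta_n/\kappa}$. None of the constants depends on the trajectory, so (8) follows. ◄

**Lemma 5.** *Under the hypotheses of Lemma 4, let $0<\delta<R$. There are $n_1$ and $c,M_1>0$, common to all trajectories, such that $n\ge n_1$ and $\|x_n-z\|\le R$ imply*

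$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\Delta_n+M_1/n.\tag{9}$$

*If also $\|x_n-z\|\ge\delta$, then*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c/n.\tag{10}$$

*Proof.* Apply Lemma 4 with a radius $R'\in(R,\rho)$. Since $\|y_n-x_n\|\le n^{-2}$ and $\|g(v_n)\|\le1$, for large $n$ we have $\|v_n-z\|\le R'$ and

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\Delta_n-\frac2n\langle g(v_n),v_n-z\rangle+\frac{2R+2}{n^2}.$$

This proves (9).

Suppose no choice of $n_1$ and $c$ gives (10). Then there is a sequence of steps, possibly on different trajectories, with times $n\to\infty$, with $\delta\le\|x_n-z\|\le R$, and with

$$n\Delta_n+2\langle g(v_n),v_n-z\rangle\le o(1).\tag{11}$$

Along this sequence $\Delta_n=O(1/n)$. By (7) and (8), $v_n-y_n\to0$ and $r(y_n)\to0$. Now (6) gives $\langle Gz,z-v_n\rangle_+\to0$. Since $\liminf\|v_n-z\|\ge\delta$, Lemma 3(ii) gives $\liminf\langle g(v_n),v_n-z\rangle>0$. This contradicts (11). ◄

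**Lemma 6.** *Assume (C2)–(C5). If $\operatorname{dist}(z,\Gamma_n)\to0$, then $z_n\to z$.*

*Proof.* For large $n$, choose $p_n\in\Gamma_n$ with $p_n\to z$. We first show that

$$q_n\in\Gamma_n,\quad\limsup\psi(q_n,p_n)\le0\quad\Longrightarrow\quad q_n\to z.\tag{12}$$

Strong monotonicity gives

$$\psi(q_n,p_n)\ge\beta\|q_n-p_n\|^2+2\langle Gp_n,q_n-p_n\rangle.$$

Since $Gp_n\to Gz$, the sequence $\{q_n\}$ is bounded. Also $r(q_n)\le\varepsilon_n\to0$, so (6) gives $\liminf\langle Gp_n,q_n-p_n\rangle\ge0$. Hence $q_n-p_n\to0$, which proves (12).

Now let $q_n$ maximize $\psi(p_n,\cdot)$ on $\Gamma_n$. As $\psi(p_n,p_n)=0$, we have $\psi(q_n,p_n)=-\psi(p_n,q_n)\le0$. By (12), $q_n\to z$, and therefore $\psi(p_n,q_n)\to0$. Step 3 gives

$$\psi(z_n,p_n)\le\max_{y\in\Gamma_n}\psi(z_n,y)\le\psi(p_n,q_n)\to0.$$

A second application of (12) yields $z_n\to z$. ◄

**Theorem 1.** *Let Assumption 1 hold in arbitrary real Hilbert spaces. The outputs $z_n$ of Algorithm 1 converge strongly to the solution $z$ of (3) in each of the following cases:*

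*(a) $z$ is a Minty point;*

*(b) $z$ is a local Minty point and a strong cluster point of $\{\xi_k\}$;*

*(c) $\operatorname{dist}(z,\Xi_n)^s=o(\varepsilon_n)$ for every $s>0$.*

*In case (a), each individual trajectory also converges strongly to $z$.*

*Proof.* By Lemma 6, it suffices to show that $\operatorname{dist}(z,\Gamma_n)\to0$.

In case (c), let $p_n$ be a point of $\Xi_n$ nearest to $z$. By (5) and (C1), $r(p_n)=O(\|p_n-z\|^\gamma)$ for some $\gamma>0$. Thus $p_n\in\Gamma_n$ for large $n$, and $p_n\to z$.

In cases (a) and (b), let $\rho$ be the Minty radius and fix $\delta$ with $0<2\delta<\rho$. Let $U$ be the closed ball of radius $2\delta$ about $z$. Apply Lemma 5 with $R=2\delta$, using (9) when $\|x_n-z\|<\delta$ and (10) otherwise. It shows that a trajectory lying in $U$ at a sufficiently late time stays in $U$.

In case (b), trajectories start in $U$ at arbitrarily late times, so one of them stays there.

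In case (a), consider any trajectory. By (7) and Lemma 3(i), for large $n$,

$$\|x_{n+1}-z\|\le\max\{\|x_n-z\|+n^{-2},\,R_0+1\}.$$

The trajectory is therefore bounded. Apply (10) with $R>\delta$ large enough to contain it. Since $\sum1/n=\infty$, the trajectory enters $U$ at arbitrarily late times, and hence eventually stays there. As $\delta$ is arbitrary, $x_n\to z$.

In either case, take a trajectory that eventually stays in $U$. Summing (9) gives $\sum_{n/2\le i\le n}\Delta_i=O(1)$. So for each large $n$, some $i\in[n/2,n]$ has $\Delta_i=O(1/n)$. By (8),

$$r(y_i)=O(n^{-\gamma/4})=o(\varepsilon_n).$$

Thus $y_i\in\Gamma_n$, and $\limsup\operatorname{dist}(z,\Gamma_n)\le2\delta$. Let $\delta\downarrow0$. ◄

**Remark 1.** For standard problems, Lemma 2 shows that case (a) applies whenever $Az\ne0$, whatever the other zeros of $A$ may be. A single trajectory then suffices. Cases (b) and (c) rely on a search, and we claim no rate for them.

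We now turn to the converse. For the rest of this section, $H_1$ is separable.

A *method* may use complete knowledge of $C,B,S,G$, but learns about $A$ only through its values. Given $C,B,S,G$, it has a random seed $\omega$ on some probability space. Its $n$th query $q_n\in H_1$ is a function of $\omega,Aq_1,\dots,Aq_{n-1}$. Its $n$th output $\zeta_n\in H_1$ is a function of $\omega,Aq_1,\dots,Aq_n$. These functions are arbitrary, provided that $q_n$ and $\zeta_n$ are measurable in $\omega$ for each $A$. Any algorithm with finitely many evaluations per iteration has this form once its outputs are repeated as needed.

We treat two cases together.

- **Case L.** $\mathcal N$ is the class of sequentially weakly continuous, 1-Lipschitz functions $H_1\to[0,\infty)$. The set $D$ is countable and dense in the closed unit ball. A set is *small* if it lies in a σ-compact set.
- **Case U.** $\mathcal N$ is the class of sequentially weakly continuous, uniformly continuous functions $H_1\to[0,\infty)$. The set $D$ is countable and dense in $H_1$. A set is *small* if it is at most countable.

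In both cases $\mathcal N$ is closed under finite maxima, finite minima and uniform limits. Countable unions of small sets are small.

A *ramp of height $1/j$*, where $j\in\mathbb N$, is a function

$$x\mapsto\min\{1/j,(\langle a,x\rangle-c)_+\},\qquad a\in D,\ c\in\mathbb Q.$$

There are countably many ramps, and all belong to $\mathcal N$. List the zero function and all finite maxima of ramps as $\varphi_1,\varphi_2,\ldots$, and put

$$f_{s,j}=\max\{\varphi_s,1/j\}\in\mathcal N.$$

These functions have no zeros. The next lemma shows that a function with one zero can imitate them infinitely often.

**Lemma 7.** *For each $j\in\mathbb N$, let $Y_j$ be a finite family of random vectors in $H_1$. There is a small set $K$ with the following property. For every $z\notin K$ there is $f\in\mathcal N$ with $f^{-1}(0)=\{z\}$ such that, for infinitely many $j$, some $s\le j$ satisfies*

$$\mathbb P\bigl(f=f_{s,j}\text{ at every member of }Y_j\bigr)\ge1-2/j.\tag{13}$$

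*Proof.* Let $W_j(z)$ be the set of points at which some ramp of height $1/j$ that vanishes at $z$ takes the value $1/j$. If $\langle a,x-z\rangle>1/j$ for some $a\in D$, then $x\in W_j(z)$: choose a rational $c$ between $\langle a,z\rangle$ and $\langle a,x\rangle-1/j$. Hence $W_j(z)$ contains all $x$ with $\|x-z\|>1/j$ in Case L, and all $x\ne z$ in Case U.

In Case L, we use the fact that a Borel probability measure on a complete separable metric space gives mass arbitrarily close to one to compact sets [3, Theorem 1.3]. Choose nonempty compact sets $E_j$ with $\mathbb P(Y_j\subset E_j)\ge1-1/j$, and put

$$K=\bigcup_{l\ge1}\ \bigcap_{j\ge l}\{x:\operatorname{dist}(x,E_j)\le1/j\}.$$

Each intersection is closed and totally bounded, so $K$ is σ-compact.

In Case U, let $K$ be the countable set of points taken with positive probability by some member of some $Y_j$.

Fix $z\notin K$. In either case, the set

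$$J=\{j:\mathbb P(Y_j\subset W_j(z))\ge1-1/j\}$$

is infinite. Let $j\in J$. Since there are countably many ramps, continuity of probability along increasing events gives a finite maximum $\phi_j$ of ramps of height $1/j$ such that

$$\phi_j(z)=0,\qquad\mathbb P(\phi_j=1/j\text{ on }Y_j)\ge1-2/j.$$

List the pairs $(a_l,c_l)\in D\times\mathbb Q$ with $\langle a_l,z\rangle\le c_l$. Every $x\ne z$ violates one of these inequalities. Start with $F_0=0$ and $j_0=0$. Given $F_{l-1}=\varphi_{s_l}$, choose $j_l\in J$ with $j_l>\max\{j_{l-1},s_l\}$, and set

$$F_l=\max\Bigl\{F_{l-1},\ \phi_{j_l},\ \min\{1/j_l,(\langle a_l,\cdot\rangle-c_l)_+\}\Bigr\}.$$

This is again a finite maximum of ramps. The added heights tend to zero, so $F_l$ converges uniformly to some $f\in\mathcal N$. The only zero of $f$ is $z$.

All ramps added at stage $l$ or later are bounded by $1/j_l$. Thus, wherever $\phi_{j_l}=1/j_l$,

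$$f=\max\{F_{l-1},1/j_l\}=f_{s_l,j_l}.$$

This proves (13) for every $j=j_l$. ◄

**Lemma 8.** *Let $\Sigma\subset H_1$ not be small, and let $0<\delta\le1$. For every method there is a problem (3) with solution $z\in\Sigma$ on which $\mathbb P(\zeta_n\rightharpoonup z)<\delta$.*

*In this problem $C$ is a ball, $H_2=H_1$, $B=S=I$, and $G$ is the identity minus a constant vector. The operator $A$ is quasimonotone and sequentially weakly continuous. It is Lipschitz in Case L and uniformly continuous in Case U. The set $\Gamma$ is finite and contains a Minty point.*

*Proof.* We first construct a family of problems. Fix an integer $k>1/\delta$ and a countable base of $H_1$. Remove from $\Sigma$ all basic open sets that meet $\Sigma$ in a small set. Only a small part of $\Sigma$ is removed, so infinitely many points remain. Choose distinct remaining points $p_1,\dots,p_k$. Every neighbourhood of each $p_i$ meets $\Sigma$ in a set that is not small.

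Choose $e\in H_1$ for which the numbers $\langle p_i,e\rangle$ are distinct. After relabelling the points and scaling $e$, we have $\langle p_{i+1}-p_i,e\rangle\ge4$. Put

$$b_0=\langle p_1,e\rangle-3,\qquad b_i=\langle p_i,e\rangle+1,$$

$$\Sigma_i=\{x\in\Sigma:\|x-p_i\|<1,\ |\langle x-p_i,e\rangle|<1\}\qquad(1\le i\le k).$$

No $\Sigma_i$ is small, and

$$b_{i-1}+2<\langle x,e\rangle<b_i\quad\text{for }x\in\Sigma_i.\tag{14}$$

Choose $R$ so large that $C=\{x:\|x\|\le R\}$ contains every $\Sigma_i$ and the point $p_0=-Re/\|e\|$ satisfies $\langle p_0,e\rangle\le b_0$. Take $B=S=I$ and

$$Gx=x-R^2e,\qquad A_fx=f(x)e\quad(f\in\mathcal N).$$

Since $f\ge0$, the operator $A_f$ is quasimonotone. It inherits the stated continuity properties from $f$. The point $p_0$ is the unique minimizer of $\langle\cdot,e\rangle$ on $C$. Hence it is a Minty point, and

$$\Gamma=\{p_0\}\cup\bigl(C\cap f^{-1}(0)\bigr).$$

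Say that $f$ has *type $i$* if its zero set consists of exactly one point from each of $\Sigma_1,\dots,\Sigma_i$. For type $0$, the solution of (3) is $p_0$. For type $i\ge1$, it is the zero $z\in\Sigma_i$. Indeed, by (14), every other $p\in\Gamma$ satisfies

$$\langle Gz,p-z\rangle=\langle z,p-z\rangle+R^2\langle e,z-p\rangle\ge-2R^2+2R^2=0.$$

Suppose the method converges weakly to the solution with probability at least $\delta$ on all problems of types $1,\dots,k$. We prove the following by induction on $i$.

**Claim.** *Let $0\le i\le k$, and let $h_1,h_2,\ldots\in\mathcal N$ have no zeros. There is $f\in\mathcal N$ of type $i$ such that, for every $l$, the run on $A_{f\wedge h_l}$ satisfies*

$$\mathbb P\bigl(\langle\zeta_n,e\rangle<b_i\text{ for infinitely many }n\bigr)\ge i\delta.$$

For $i=0$, take $f=1$. Let $i\ge1$. Apply the claim for $i-1$ to the countable family $\{f_{s,j}\wedge h_l:s,j,l\in\mathbb N\}$, obtaining $f'$ of type $i-1$.

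For fixed $j$, consider the finitely many runs corresponding to

$$f'\wedge f_{s,j}\wedge h_l,\qquad s,l\le j.$$

Choose $T_j\ge j$ so large that each of them satisfies

$$\mathbb P\bigl(\langle\zeta_n,e\rangle<b_{i-1}\text{ for some }n\in[j,T_j]\bigr)\ge(i-1)\delta-1/j.\tag{15}$$

Let $Y_j$ consist of the first $T_j$ queries of all these runs, and let $K$ be the small set from Lemma 7. Choose $z\in\Sigma_i\setminus K$, and let $f''$ be the function that the lemma provides for $z$. Then $f=f'\wedge f''$ has type $i$.

Fix $l$, and take any of the infinitely many $j\ge l$ for which $f''$ satisfies (13), with its index $s\le j$. On the event in (13), the functions $f\wedge h_l$ and $f'\wedge f_{s,j}\wedge h_l$ agree at the first $T_j$ queries of the latter run. By induction on the query number, the two runs then have the same first $T_j$ queries, answers and outputs. By (15), the run on $A_{f\wedge h_l}$ therefore satisfies

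$$\mathbb P\bigl(\langle\zeta_n,e\rangle<b_{i-1}\text{ for some }n\ge j\bigr)\ge(i-1)\delta-3/j.$$

These events decrease with $j$. Hence, with probability at least $(i-1)\delta$, this run has $\langle\zeta_n,e\rangle<b_{i-1}$ infinitely often.

The same problem has solution $z$. So, with probability at least $\delta$,

$$\langle\zeta_n,e\rangle\to\langle z,e\rangle\in(b_{i-1},b_i).$$

These two events are disjoint, and each implies that $\langle\zeta_n,e\rangle<b_i$ infinitely often. This proves the claim.

For $i=k$, the claim gives a probability of at least $k\delta>1$, a contradiction. ◄

**Theorem 2.** *Let $H_1$ be separable and let $\Sigma$ be any subset of $H_1$. The following are equivalent.*

*(i) $\Sigma$ is contained in a σ-compact set.*

*(ii) There are $\{\xi_k\}$ and $\{\varepsilon_n\}$, depending only on $\Sigma$, for which Algorithm 1 converges strongly to the solution whenever Assumption 1 holds and the solution either lies in $\Sigma$ or is a local Minty point.*

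*(iii) There are a method and a number $\delta\in(0,1]$ such that, on every standard problem with solution in $\Sigma$, the outputs converge weakly to the solution with probability at least $\delta$.*

*Proof.* Assume (i), and write $\Sigma\subset\bigcup_mK_m$ with increasing nonempty compact sets $K_m$. Let $\{\xi_k\}$ be dense in $H_1$, with each term repeated infinitely often. By compactness,

$$D_{m,n}=\max_{x\in K_m}\operatorname{dist}(x,\Xi_n)\to0\quad(n\to\infty)$$

for each $m$. Choose $m(n)\to\infty$ so slowly that $D_{m(n),n}\to0$, and put

$$\delta_n=D_{m(n),n}+\frac1n,\qquad\varepsilon_n=\frac1{\log(2+1/\delta_n)}.$$

Then $\varepsilon_n\to0$ and $\delta_n^s=o(\varepsilon_n)$ for every $s>0$. Since $\delta_n\ge1/n$, these tolerances are admissible. Every $z\in\Sigma$ satisfies $\operatorname{dist}(z,\Xi_n)\le\delta_n$ for large $n$, so Theorem 1(c) applies to it. Theorem 1(b) covers local Minty points. This proves (ii).

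By Lemma 2, (ii) implies (iii) with $\delta=1$. By Case L of Lemma 8, (iii) implies (i). ◄

**Theorem 3.** *Let $H_1$ be separable. Enlarge the class of standard problems by requiring $A$ to be uniformly continuous instead of Lipschitz. For this class, statement (iii) of Theorem 2 holds if and only if $\Sigma$ is at most countable. In that case, Algorithm 1 with suitable starting points converges strongly on every problem of the class with solution in $\Sigma$.*

*Proof.* Necessity is Case U of Lemma 8. For sufficiency, let $\{\xi_k\}$ include every point of $\Sigma$. A solution $z\in\Sigma$ has $r(z)=0$, so it belongs to $\Gamma_n$ for all large $n$. Lemma 2 gives (C2). Lemma 6, which does not use (C1), then gives $z_n\to z$. ◄

**Corollary 1.** *In a separable space $H_1$, a method that converges to the solution of every standard problem exists if and only if $H_1$ is finite-dimensional.*

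*Proof.* Take $\Sigma=H_1$ in Theorem 2. By Baire's theorem, $H_1$ is σ-compact exactly when it is finite-dimensional. ◄

**Remark 2.** In an infinite-dimensional separable space, the statement of [10, Theorem 1] therefore cannot be restored by changing the algorithm. By Lemma 8, assuming that $\Gamma$ contains some Minty point does not help either.

On the other hand, every Borel probability measure on $H_1$ is carried by a σ-compact set. If a standard problem is drawn at random and its solution is a random vector with known law, then Algorithm 1, with parameters depending only on that law, converges strongly almost surely.

## 4. Numerical Examples

Both examples are evaluated by hand.

**Example 1.** Let $H_1=H_2=\mathbb R$, $C=[-1,1]$, $Ax=|x|$ and $B=S=G=I$. This is a standard problem with $\Gamma=\{-1,0\}$. Its solution $z=0$ is not even a local Minty point.

Condition (C4) of [10] asks both that $\alpha_n\to0$ and that $\alpha_n$ have a positive lower bound. We omit the lower bound, since the two requirements are incompatible. In the notation of that paper, take

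$$\theta_n=0,\quad\tau_1=\mu=\beta_n=\tfrac12,\quad\rho=\sigma=1,\quad\alpha_n=\tfrac1{n+7},\quad x_0=x_1=-\tfrac34.$$

If $-1<x_n\le-3/4$ and $\tau_n=1/2$, its algorithm gives $w_n=-1$, $\tau_{n+1}=1/2$, $\eta_n=2/3$, $T_n=[-1,\infty)$ and $v_n=-1$. Hence

$$x_{n+1}+1=\tfrac12(x_n+1)+\alpha_n\in(0,\tfrac14].$$

By induction this recursion holds for all $n$. So $x_n\to-1$, which does not solve (3).

For Algorithm 1 above, let $\{\xi_k\}$ list the midpoints of the dyadic subintervals of $[-1,2]$, level by level, and take $\varepsilon_n=1/\log(n+1)$. Then $\operatorname{dist}(0,\Xi_n)\le6/n$. Here $r(x)=\operatorname{dist}(x,\Gamma)$ and $\psi(x,y)=x^2-y^2$, so $z_n$ is a point of $\Gamma_n$ of least absolute value. For $n\ge18$ we have $6/n\le\varepsilon_n$, and therefore $|z_n|\le6/n$.

**Example 2.** Let $\{e_i\}_{i\ge1}$ be an orthonormal basis of $H_1$, and let $P_m$ project onto the span of its first $m$ vectors. Let $\{\xi_k\}$ list, for $m=1,2,\ldots$, the grids

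$$\Bigl\{\frac1m\sum_{i=1}^ma_ie_i:\ a_i\in\mathbb Z,\ |a_i|\le m^2\Bigr\},$$

and take $\varepsilon_n=1/\log\log(n+2)$.

For large $m$, the first $m$ grids have at most $m(2m^2+1)^m\le\exp(m^2)$ points in total. With $m=\lfloor\sqrt{\log n}\rfloor$ and $n$ large, we obtain

$$\operatorname{dist}(z,\Xi_n)\le\|z-P_mz\|+\frac1{2\sqrt m}.$$

Under Assumption 1, Theorem 1(c) therefore applies whenever $\|z-P_mz\|=O(m^{-s})$ for some $s>0$, which need not be known. With the cosine basis of $L^2(0,1)$, this one choice of parameters covers every solution of bounded variation or of positive Sobolev regularity, without any Minty assumption.
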